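\documentclass{llncs}
\usepackage{amsmath}
\newcommand{\Blk}[4]{\begin{pmatrix}#1 & #2\\ #3 & #4\end{pmatrix}}
\newcommand{\bA}{\mathbf{A}^*}
\newcommand{\bB}{\mathbf{B}^*}
\newcommand{\bF}{\mathbf{F}^*}
\newcommand{\cA}{\mathcal{A}}
\begin{document}

\title{Factorization of the Adjoint Matrix:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The parallel method of Akritas and Malaschonok for the adjoint matrix rests on a factorization theorem. It concerns a matrix of order $2n$ over a commutative domain whose two left blocks of order $n$ are nonsingular and whose minors of each order $k$ are divisible by $\gamma^{k-1}$, for a fixed $\gamma\neq0$. The essential point is that an auxiliary matrix of order $n$ inherits a divisibility property of the same kind. We derive the whole theorem from one block matrix product and one Laplace expansion. The identity of column replacement, Sylvester's identity and the coprimality argument of the original proof are not needed. Every $\gamma$ is treated at once, and the matrix itself may be singular. Three misprinted scalar factors in the original statements are corrected.
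\end{abstract}

\section{Statement of the problem}

Let $R$ be a commutative domain with identity and $K$ its field of quotients. For a square matrix $U$ we write $U^*$ for the adjoint, that is, the transpose of the matrix of cofactors; if $U$ has order one, then $U^*=(1)$. For $0\neq\delta\in R$, we call a square matrix over $R$ \emph{$\delta$-divisible} if, for every $k\geq1$, its minors of order $k$ are divisible by $\delta^{k-1}$. Every square matrix over $R$ is $1$-divisible. If $U$ is $\delta$-divisible of order $m$, then by definition
\begin{equation}\label{int}
\delta^{1-m}\det U\in R,\qquad \delta^{2-m}U^*\in R^{m\times m}.
\end{equation}

A block-recursive computation of the adjoint in $R$, with the complexity of matrix multiplication, was given by Malaschonok \cite{Ma00}. Akritas and Malaschonok \cite{AM06} later proposed a variant in which the two left blocks of
\[
\cA=\Blk ACBD
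\]
are processed simultaneously. When $A$ and $B$ are nonsingular, it reduces the problem to a scalar multiple $F$ of the matrix
\[
S=B^{-1}D-A^{-1}C .
\]
Their main result (Theorem 4 of \cite{AM06} and its Consequence) expresses $\cA^*$ through $A^*$, $B^*$ and $F^*$ for a $\gamma$-divisible matrix $\cA$. It also asserts that $F$ is $\alpha\beta$-divisible, where $\alpha$ and $\beta$ are the normalized determinants of $A$ and $B$. This assertion keeps the recursion inside $R$.

The only earlier proof we know is the one in \cite{AM06}. It establishes a quadratic identity between determinants and applies it to the minors of order two of $F$. It then passes to larger minors by Sylvester's identity, and cancels the resulting extra factor by a coprimality argument for polynomials.

Here each minor of $F$, divided by the required power of $\alpha\beta$, is instead written down as a single normalized determinant. Its membership in $R$ can be read off from its columns. Proving that a division is exact by recognizing the quotient as a determinant is the idea of Bareiss \cite{Ba68}, also used in \cite{Ma00}. Our block product is the elimination of \cite{AM06}, applied to a matrix with other columns. Deriving identities for minors from block elimination is a classical technique; see Brualdi and Schneider \cite{BS83}.

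Section 2 contains the determinant identity. Section 3 deduces the theorems of \cite{AM06} from it. Section 4 applies them to the algorithm and gives an example, and Section 5 compares the two proofs.

\section{Identity of bordering}

For $P,Q\subseteq\{1,\dots,n\}$ and a matrix $U$ of order $n$, let $U_Q$ consist of the columns of $U$ with numbers in $Q$, and let $U_{P,Q}$ consist of the rows of $U_Q$ with numbers in $P$. The complement of $P$ is $\bar P$, and $I$ is the identity matrix of order $n$.

\begin{theorem}[Identity of bordering]\label{T1}
Let $A,B,C,D\in K^{n\times n}$, with $A$ and $B$ invertible, and let $S=B^{-1}D-A^{-1}C$. If $|P|=|Q|=s\geq1$, then
\begin{equation}\label{border}
\det A\,\det B\,\det S_{P,Q}=\pm\det W,\qquad
W=\begin{pmatrix}A&0&C_Q\\ B&B_{\bar P}&D_Q\end{pmatrix}.
\end{equation}
For $s=n$ we have $W=\cA$, and the sign is plus.
\end{theorem}

\begin{proof}
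Take determinants in the product
\begin{equation}\label{prod}
W=\Blk A0BB\begin{pmatrix}I&0&A^{-1}C_Q\\ 0&I_{\bar P}&S_Q\end{pmatrix}.
\end{equation}
The first $2n-s$ columns of the second factor are distinct unit columns, and expanding along them leaves $\pm\det S_{P,Q}$. For $s=n$ this factor is block triangular with diagonal blocks $I$ and $S$.
\qed
\end{proof}

As an illustration, take $n=2$ and $P=Q=\{1\}$, and let $a_i,b_i,c_i,d_i$ be the columns of the four blocks. The identity becomes
\[
\det(a_1,a_2)\det(d_1,b_2)-\det(b_1,b_2)\det(c_1,a_2)
=-\det\begin{pmatrix}a_1&a_2&0&c_1\\ b_1&b_2&b_2&d_1\end{pmatrix}.
\]

\section{Fundamental theorems}

Throughout this section we make the following assumption.

\medskip\noindent
{\bf (H)} \emph{$0\neq\gamma\in R$, and $\cA=\Blk ACBD$ is a $\gamma$-divisible matrix over $R$ with blocks of order $n\geq1$, such that $\det A\neq0$ and $\det B\neq0$.}

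\medskip\noindent
We use the notation of the algorithm in \cite{AM06}:
\begin{gather*}
\alpha=\gamma^{1-n}\det A,\quad \beta=\gamma^{1-n}\det B,\quad
\varphi=\gamma^{2-2n}\det\cA,\quad \varphi'=\gamma^{-1}\varphi,\\
\bA=\gamma^{2-n}A^*,\quad \bB=\gamma^{2-n}B^*,\quad
M=\gamma^{-1}\bA C,\quad N=\gamma^{-1}\bB D,\\
F=\alpha N-\beta M,\quad \bF=(\alpha\beta)^{2-n}F^*.
\end{gather*}
The blocks $A$ and $B$ are $\gamma$-divisible, so $\alpha,\beta,\varphi',\bA,\bB$ are over $R$ by (\ref{int}). Over $K$ the definitions read
\begin{equation}\label{dict}
\begin{gathered}
\bA=\gamma\alpha A^{-1},\qquad \bB=\gamma\beta B^{-1},\qquad
\det A\,\det B=\gamma^{2n-2}\alpha\beta,\\
F=\alpha\beta S,\qquad \bF=\alpha\beta S^*.
\end{gathered}
\end{equation}

\begin{theorem}\label{T2}
Under {\rm (H)}, $F$ is an $\alpha\beta$-divisible matrix over $R$, and
\[
\det F=(\alpha\beta)^{n-1}\varphi .
\]
\end{theorem}

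\begin{proof}
Let $|P|=|Q|=s\geq1$. By (\ref{dict}) and (\ref{border}),
\begin{equation}\label{minor}
\det F_{P,Q}=(\alpha\beta)^s\det S_{P,Q}
=\pm(\alpha\beta)^{s-1}\,\gamma^{2-2n}\det W .
\end{equation}
Every nonzero column of the upper half of $W$ is a column of $(A\ \,C)$, and every column of the lower half is a column of $(B\ \,D)$. A minor of order $n$ in either half is therefore zero or, up to sign, a minor of order $n$ of $\cA$. Hence it is divisible by $\gamma^{n-1}$. Laplace expansion along the first $n$ rows writes $\det W$ as a signed sum of products of two such minors, so $\gamma^{2-2n}\det W\in R$.

Thus $\det F_{P,Q}\in(\alpha\beta)^{s-1}R$. The case $s=1$ shows that $F$ is over $R$, and the case $s=n$ of (\ref{minor}) is the formula for $\det F$.
\qed
\end{proof}

\begin{theorem}\label{T3}
Under {\rm (H)},
\begin{equation}\label{fact}
\begin{split}
\gamma^{2-2n}\cA^*={}&
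\Blk{\alpha^{-1}\varphi' I}{-(\alpha^2\beta\gamma^2)^{-1}\bA C}{0}{(\alpha\beta\gamma)^{-1}I}\\
&\times\Blk I00{\bF}\Blk I0{-\beta I}{\alpha I}\Blk{\bA}00{\bB}.
\end{split}
\end{equation}
The left-hand side and the last three factors have their entries in $R$.
\end{theorem}

\begin{proof}
For $s=n$, the product (\ref{prod}) can be written as
\[
\cA=\Blk A0BB\Blk I00S\Blk I{A^{-1}C}0I .
\]
We take adjoints, using the standard rules $(UV)^*=V^*U^*$ and
$\mathrm{diag}(I,S)^*=\mathrm{diag}((\det S)I,S^*)$.\footnote{Both rules are immediate for invertible matrices. In general, add $t$ times the identity to $U$, $V$ and $S$, which makes them invertible over $K(t)$, and put $t=0$ in the resulting polynomial identities.}
The outer factors are invertible, with determinants $\gamma^{2n-2}\alpha\beta$ and $1$. Since $\alpha\beta\det S=\varphi$ by Theorem \ref{T1}, and $\alpha\beta S^*=\bF$, we get
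\begin{equation}\label{adj}
\gamma^{2-2n}\cA^*=\Blk I{-A^{-1}C}0I\Blk{\varphi I}00{\bF}\Blk{A^{-1}}0{-A^{-1}}{B^{-1}}.
\end{equation}
This is (\ref{fact}) with the scalars placed differently. Indeed, by (\ref{dict}) the last factor of (\ref{adj}) equals
\[
\Blk{(\alpha\gamma)^{-1}I}00{(\alpha\beta\gamma)^{-1}I}
\Blk I0{-\beta I}{\alpha I}\Blk{\bA}00{\bB}.
\]
Move the scalars $\varphi$, $(\alpha\gamma)^{-1}$ and $(\alpha\beta\gamma)^{-1}$ into the first factor of (\ref{adj}), and substitute $A^{-1}C=(\alpha\gamma)^{-1}\bA C$.

The last assertion is (\ref{int}) for $\cA$, $A$, $B$ and, by Theorem \ref{T2}, for $F$.
\qed
\end{proof}

\noindent{\bf Consequence.}
\emph{Under {\rm (H)}, put $H=(\alpha\gamma)^{-1}\bF\bA$ and $L=(\beta\gamma)^{-1}\bF\bB$. Then
\begin{equation}\label{blocks}
\gamma^{2-2n}\cA^*=\Blk{\alpha^{-1}(\varphi'\bA+MH)}{-\alpha^{-1}ML}{-H}{L}.
\end{equation}
The four blocks, as well as $M$ and $N$, are matrices over $R$.}

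\begin{proof}
Multiply out (\ref{adj}), noting that $\bF A^{-1}=H$, $\bF B^{-1}=L$, $A^{-1}C=\alpha^{-1}M$ and $\varphi A^{-1}=\alpha^{-1}\varphi'\bA$. The blocks are over $R$ because the left-hand side is. By Cramer's rule, the entries of $A^*C$ and $B^*D$ are, up to sign, minors of order $n$ of $\cA$. Hence $M=\gamma^{1-n}A^*C$ and $N=\gamma^{1-n}B^*D$ are over $R$.
\qed
\end{proof}

For $\gamma=1$, Theorems \ref{T2} and \ref{T3} are Theorems 2 and 3 of \cite{AM06}. For general $\gamma$, the results of this section are Theorem 4 of \cite{AM06} and its Consequence, with three misprints corrected:
\begin{itemize}
\item the upper right block of the first factor in (\ref{fact}) is printed there with $\gamma$ in place of $\gamma^2$;
\item the Consequence there defines $M$ with $\alpha^{-1}$ in place of $\gamma^{-1}$;
\item it has $\varphi$ in place of $\varphi'$ in the upper left block of (\ref{blocks}).
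\end{itemize}
The algorithm in \cite{AM06} already uses the correct $M$ and $\varphi'$. Section \ref{ex} shows that all three corrections are necessary.

\section{The algorithm}

We recall the algorithm ParAdjD of \cite{AM06}. Its input is a nonzero $\gamma\in R$ and a $\gamma$-divisible matrix $\cA$ of order $2n=2^p$, $p\geq1$. For an arbitrary matrix of this order one takes $\gamma=1$.

\begin{enumerate}
\item If $n=1$, return $\{\gamma^{-1}\det\cA,\ \cA^*\}$.
\item Obtain $\{\alpha,\bA\}$ and $\{\beta,\bB\}$ from the independent calls ParAdjD$(A,\gamma)$ and ParAdjD$(B,\gamma)$.
\item Form $M$, $N$ and $F$.
\item Obtain $\{\varphi,\bF\}$ from the call ParAdjD$(F,\alpha\beta)$.
\item Form $\varphi'$, $H$ and $L$, and return $\varphi'$ and the right-hand side of (\ref{blocks}).
\end{enumerate}

Assume, as in \cite{AM06}, that the values $\alpha$ and $\beta$ found in step 2 are nonzero at every level of the recursion. Then every division is exact, and the output is $\{\gamma^{1-2n}\det\cA,\ \gamma^{2-2n}\cA^*\}$.

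This follows by induction on $p$, the case $p=1$ being (\ref{int}). For $p>1$, the induction hypothesis applies in step 2 because $A$ and $B$ are $\gamma$-divisible. By Theorem \ref{T2} it also applies in step 4, and that call returns $(\alpha\beta)^{1-n}\det F=\varphi$ and $\bF$. Steps 3 and 5 are justified by the Consequence and by $\varphi'\in R$.

\subsection{Example}\label{ex}

Let $R$ be the ring of integers, $n=2$, $\gamma=2$, $A=4I$ and $B=C=D=2I$. All entries are even, so (H) holds, and $\det\cA=16$. The steps give
\begin{gather*}
\alpha=8,\quad \bA=4I,\quad \beta=2,\quad \bB=2I,\\
M=4I,\quad N=2I,\quad F=8I,\\
\varphi=4,\quad \bF=8I,\quad \varphi'=2,\quad H=2I,\quad L=4I,
\end{gather*}
and finally
\[
\gamma^{-2}\cA^*=\Blk{2I}{-2I}{-2I}{4I}.
\]
The product of this matrix with $\cA$ is $4$ times the identity, as it must be. Taken one at a time, the three misprints would give $-4I$ in the upper right block, $-\frac12I$ in the upper right block, and $3I$ in the upper left block, respectively.

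\section{Discussion on the proof}

In \cite{AM06} the divisibility of the minors of $F$ requires four steps: the identity of column replacement, the expansion of the minors of order two, Sylvester's identity, and the cancellation of a power of an entry of $F$. The last step treats the entries of $\cA$ as indeterminates. Formula (\ref{minor}) replaces all four steps. It treats minors of every order alike and gives the quotient explicitly.

The difference matters most for $\gamma\neq1$, which is the case met in step 4 of the algorithm. For this case \cite{AM06} refers back to its theorem for $\gamma=1$. Applied directly to $\cA$, that theorem concerns the matrix $\gamma^{2n-2}F$, and it yields only
\[
\gamma^{2n-2}\det F_{P,Q}\in(\alpha\beta)^{s-1}R .
\]
In our proof the Laplace expansion of $W$ supplies the missing factor $\gamma^{2n-2}$, one factor $\gamma^{n-1}$ from each half of $W$.

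The factorization is verified in \cite{AM06} by multiplying it by $\cA$. This determines $\cA^*$ when $\det\cA\neq0$, while the singular case needs a further argument. Taking adjoints of the factors covers both cases together.

Theorem \ref{T2} has a familiar counterpart in the theory of linear systems: the least common denominator of all minors of a sum of two rational matrices divides the product of the corresponding denominators of the summands. For these denominators see Coppel \cite{Co74}. In our setting $\alpha$ is a common denominator of the minors of $A^{-1}C$, and $\beta$ of those of $B^{-1}D$. We have not used that theory; the matrix $W$ gives the required statement directly, in any commutative domain.

The algorithm itself is unchanged. Its operation count and the choice of pivots when a block is singular are not studied here.

\end{document}
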